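# Optimal Adaptive Strategies for Quantitative Group Testing and Coin Weighing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a binary vector from adaptively chosen subset sums, a setting that includes *quantitative group testing* and *coin weighing*. The optimal number of non-adaptive tests is known to first order, but for adaptive tests a factor of two has separated the upper and lower bounds since the 1960s. First, we close this gap: identifying $k$ defectives among $n$ items takes $(2+o(1))\log\binom nk/\log k$ adaptive tests. Second, we determine the next term, at which adaptivity does help. For coin weighing (where $k=n$) and for $k\le n^\theta$ with $\theta<1$, an optimal strategy extracts $\frac12\log k+\frac12\log\log k+O(1)$ bits per test, whereas non-adaptive tests give at most $\frac12\log k+O(1)$. Finally, we obtain the leading constant under Gaussian noise and under dilution.

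## 1 Introduction

A basic question in query learning is how much a learner gains by choosing each measurement after seeing the previous ones. One of its oldest instances is the problem of finding counterfeit coins with a spring scale (Söderberg and Shapiro, 1963; Erdős and Rényi, 1963). The same problem arises in inference from pooled data (Scarlett and Cevher, 2017), in multiple-access communication (Gaarder and Wolf, 1975), and in black-box optimization under the name OneMax (Doerr, 2020).

**Quantitative group testing.** The unknown is a vector $x\in\mathcal M\subseteq\{0,1\}^n$, whose coordinates we call coins. A test is a set $Q\subseteq[n]$, and it returns the count $x(Q)=\sum_{i\in Q}x_i$. We consider two problems.

- In *coin weighing*, $\mathcal M=\{0,1\}^n$, and we set $k=n\ge2$.
- In the *sparse problem*, $\mathcal M$ consists of the vectors with exactly $k$ ones, where $2\le k\le n/2$.

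Logarithms and entropies are in base two. We write
$$B=\log|\mathcal M|,\qquad R(k)=\tfrac12\log k+\tfrac12\log\log k .$$

**Strategy.** Let $\mathcal F_t$ be generated by the learner's random seed and the outcomes $Y_1,\dots,Y_t$. A strategy chooses $\mathcal F_{t-1}$-measurable tests $Q_t$, stops at a stopping time $\tau$, and returns an $\mathcal F_\tau$-measurable estimate.

**Zero-error and fixed-budget objectives.** Let $T^\star$ be the infimum of $\max_x\mathbb E_x[\tau]$ over strategies that never err. Let $T^\star_\delta$ be the smallest budget of tests that allows error probability at most $\delta$ for every $x$.

For non-adaptive tests, the answer is $(2+o(1))B/\log k$ in the classical regimes (see Section 4). For adaptive tests, the best upper bound has the same leading term (Bshouty, 2009). To our knowledge, the leading term of the best adaptive lower bound is still that of the counting bound $B/\log(k+1)$, which is half as large.

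**Contributions.** **1)** We prove that the constant $2$ is necessary for all adaptive strategies, even those that succeed with small probability. **2)** We construct an adaptive strategy that beats every non-adaptive one and matches our lower bound up to $O(1)$ bits per test. For coin weighing this gives
$$T^\star=\frac{2n}{\log n+\log\log n+O(1)} .$$
**3)** We determine the first-order adaptive threshold for counts observed through Gaussian noise or dilution.

## 2 Asymptotic Optimality

A test fixed in advance has variance $O(k)$, so it carries at most $\frac12\log k+O(1)$ bits. This argument fails for adaptive tests, because posterior correlations can raise the conditional variance to order $k^2$. We show that this cannot happen often.

**Posterior marginals.** Let the unknown $X$ be random, and put $G=\sum_iH(X_i)$. Take $Q_t=\emptyset$ for $t>\tau$, and define
$$Z_t=X(Q_t),\qquad \lambda_t=\mathbb E[Z_t\mid\mathcal F_{t-1}],\qquad \hat Z_t=\mathbb E[Z_t\mid\mathcal F_t],$$
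$$e_t=\mathbb E\Big[\big(\hat Z_t^{1/2}-\lambda_t^{1/2}\big)^2\,\Big|\,\mathcal F_{t-1}\Big].$$
A surprising count moves the posterior marginals of the individual coins, and their total movement is limited.

**Lemma 1.** *For every prior and every strategy, with exact or noisy outcomes, $\sum_t\mathbb E[e_t]\le G$.*

**Lower bound.** Over roughly $B/\log k$ tests, Lemma 1 allows an average conditional variance of only $O(k\log k)$. This leads to the following theorem. Both results are proved in Appendix C.

**Theorem 1.** *In both problems, let $T_-=B/(R(k)+7)$ and let $X$ be uniform on $\mathcal M$. Every zero-error strategy has $\mathbb E[\tau]\ge T_-$. Every strategy that uses at most $T_-$ tests succeeds with probability at most $2^{-T_-}$.*

**Non-adaptive complexity.** For comparison, a non-adaptive strategy with fixed error probability $\delta<1$ needs
$$T\ge\frac{2B}{\log k+O_\delta(1)}\tag{1}$$
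tests. This is the classical second-moment bound, recalled in Appendix C. Theorem 1 has an additional $\log\log k$ in the denominator, and the next section shows that this term is attained.

## 3 Algorithm

We describe the strategy for coin weighing with $X$ uniform. The worst-case and sparse problems are reduced to this one in Appendix D.4.

### 3.1 Notations

Fix a large integer $J$. The strategy will identify about $J2^J$ coins.

**Requests.** A *request* consists of at most $N=J2^{J+1}$ disjoint sets of coins, called *cells*. Each cell has at most $J$ coins and between $1$ and $J$ *questions*, which are subsets of the cell. The restrictions of $X$ to the cells must be independent, each uniform on a known set. The *answer* $F$ is the vector of the counts of all the questions. A *singleton cell* is one coin, with that coin as its only question.

**Lists.** A *block* is a set of coins used as a cell. Its *list* is the set of its configurations that agree with the answers so far. The *splitting rule* asks for a coin that divides the list as evenly as possible, and repeats until the list has at most two elements.

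### 3.2 Algorithm

**Answering requests.** A request can be answered at about $J/2$ bits per test. In addition, each test can return one further count at a cost of only $O(1)$ bits. Put $t'=\lceil2^J/J^3\rceil$.

**Lemma 2.** *For large $J$, the following can be done with error probability at most $2^{-J}$.*

*(a) The answer to any request can be found with at most $2H(F)/(J-7\log J)+2t'$ tests.*

*(b) Let $t=2^j-1\in[2^J/(4J),2^J]$. Let $V_1,\dots,V_t$ be sets of at most $J$ coins, disjoint from each other and from the cells. Suppose that $H(F)\le t(\frac12\log t-7)$ and that the non-singleton cells contain at most $tJ/4$ coins in total. Then $F$ and all of $X(V_1),\dots,X(V_t)$ can be found with $t+t'$ tests.*

**Creating correlations.** The count of $J$ independent coins carries about $\frac12\log J$ bits. We will double this by using correlated coins. To obtain them, we stop learning a block one bit before the end, when the two remaining candidates are far apart.

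**Lemma 3.** *There is a constant $L_0$ such that every block of $L\ge L_0$ uniform coins admits at most $2L$ questions with these properties.*

1. *The entropy of the block given the answers is at most $2L^{2/3}$.*
2. *Distinct configurations with the same answers differ in more than $L/100$ coins.*
3. *Started from these answers, the splitting rule stops within $L$ steps. With probability at least $1/200$, the final list has exactly two elements.*

**Stacks.** Let $s_0$ be the least nonnegative integer with $200\cdot2^{s_0}\ge L_0$, and let $S$ be the largest integer with $2^S\le J/2^{21}$. For $s_0\le s\le S$, a block of *level* $s$ has $200\cdot2^s$ coins. The number of levels is
$$g=S-s_0+1=\log J-O(1).$$

Suppose a level-$s$ block has a list of two. By property 2, it contains $2^s$ coins on which one candidate is all ones and the other is all zeros. Their common value $b_s$ determines the block.

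A *stack* is the union of one such set from each level. It has at most $J$ coins. Its count $\sum_s2^sb_s$ reveals all $g$ bits, and so determines the $g$ blocks.

**Phases.** Each phase uses the stacks of the preceding phase and builds about twice as many. Let $J_0=J-\lceil\log J\rceil$ and $t_j=2^j-1$.

Phase $j<J$ takes $400t_{j+1}$ fresh blocks of each level. They contain at most
$$400\cdot3t_j\cdot400\cdot2^S\le t_jJ/4$$
coins. Phase $J$ takes no blocks. Let $a_j$ be the entropy of the answers to the questions of Lemma 3 in the blocks of phase $j$. The phase also takes
$$m_j=\big\lfloor t_j(\tfrac12\log t_j-7)-a_j\big\rfloor$$
fresh singleton cells. For large $J$ we have $m_j\ge0$, and the hypotheses of Lemma 2(b) hold.

> **Algorithm 1**
>
> **for** $j=J_0,\dots,J$:
>
> 1. *Main round.* Apply Lemma 2(b) with $t=t_j$. Learn the $m_j$ singletons, the answers in the fresh blocks, and the counts of the $t_j$ stacks from phase $j-1$. The stacks are empty when $j=J_0$. If $j=J$, leave the loop.
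> 2. *Splitting rounds.* While some list has at least three elements, use Lemma 2(a) to take one splitting step in all such blocks at once.
> 3. *Stacks.* At each level, keep $t_{j+1}$ blocks with a list of two, and abort if there are too few. Form $t_{j+1}$ stacks from them. Use Lemma 2(a) to learn one undetermined coin in every other unresolved block.
>
> *Verification.* Test the set of claimed ones and its complement. If verification fails, or if the run aborted or met an inconsistency, test every coin individually.

The main rounds gather $J/2+g-O(1)$ bits per test on average. For $n\sim J2^J$, this equals $R(n)-O(1)$.

**Theorem 2.** *Fix $\theta,\delta\in(0,1)$ and let $k\to\infty$. For coin weighing, and for the sparse problem with $k\le n^\theta$, both $T^\star$ and $T^\star_\delta$ equal*
$$\frac{2B}{\log k+\log\log k+O(1)},$$
*where the implied constant depends only on $\theta$ and $\delta$. For the sparse problem with any $k\le n/2$, both equal $(2+o(1))B/\log k$.*

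The proof is in Appendix D. Once $x([n])$ is known, subset counts and Hamming-distance queries simulate each other. The coin-weighing formula is therefore also the unrestricted black-box complexity of OneMax.

### 3.3 Noisy tests

Fix $\gamma\in[0,1)$. Under *Gaussian noise*, $Y_t=Z_t+\mathcal N(0,k^\gamma)$. Under *dilution*, each defective in the test is missed with probability $u=k^{\gamma-1}$, so that $Y_t\sim\mathrm{Bin}(Z_t,1-u)$. The noise is drawn afresh for every test.

**Theorem 3.** *Consider the sparse problem with $k=\Theta(n^\theta)$, $\theta\in(0,1)$, and $X$ uniform. Let $T_\gamma=2B/((1-\gamma)\log k)$ and $\varepsilon\in(0,1)$. In both noise models, $(1+\varepsilon)T_\gamma$ non-adaptive tests suffice for vanishing error probability. Every adaptive strategy with at most $(1-\varepsilon)T_\gamma$ tests errs with probability at least $\varepsilon-o(1)$.*

## 4 Related Work

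**Non-adaptive tests.** Erdős and Rényi (1963) proved the lower bound $(2-o(1))n/\log n$ for coin weighing. Moser (1970) and Pippenger (1977) gave second-moment and entropy proofs. Matching deterministic designs are due to Lindström (1965) and Cantor and Mills (1966). With Theorem 1, these designs also settle the leading term for deterministic adaptive strategies.

Djackov (1975) proved the sparse lower bound. Random designs attain it for polynomial sparsity (Feige and Lellouche, 2020; Gebhard et al., 2022). The linear regime was settled by Scarlett and Cevher (2017) and El Alaoui et al. (2019).

**Adaptive tests.** Bshouty (2009) attains $(2+o(1))B/\log k$ in polynomial time for $k=o(n)$, by running bisections in parallel. We use that reduction in Appendix D.4, together with the counting argument of Grebinski and Kucherov (2000). The idea that each test can carry one extra large integer is implicit in the detecting matrices of Lindström and Bshouty. Lemma 2(b) combines it with compression at the entropy rate.

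**Channels with feedback.** Lemma 1 is related to the dependence-balance principle of Hekstra and Willems (1989). Gaarder and Wolf (1975) showed that feedback helps the two-user adder channel. Superimposing unresolved old information on fresh information, as our phases do, goes back to Cover and Leung (1981).

A doubly logarithmic feedback gain is known for the Gaussian multiple-access channel (Kramer, 2002; Sula et al., 2020). Those schemes rescale real-valued estimation errors, an operation that subset tests do not provide.

**Noise.** Li et al. (2026) study noisy counts with non-adaptive designs. The upper bound in Theorem 3 is a standard random-coding argument, and the new part is the adaptive converse. For noisy tests that only report whether a defective is present, see Scarlett (2019) and Chen and Scarlett (2024).

## 5 Conclusion

Adaptivity leaves the leading constant of quantitative group testing unchanged. For coin weighing and for $k\le n^\theta$, it raises the information per test to $\frac12\log k+\frac12\log\log k+O(1)$ bits, and this is optimal.

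Our strategy is randomized, has large constants, and decodes by exhaustive search. We do not know whether a deterministic or polynomial-time strategy attains the second-order term. That term also remains open for the sparse problem with general $k=n^{1-o(1)}$.

## A Outline

- Appendix B collects standard facts.
- Appendix C proves Lemma 1, Theorem 1 and (1).
- Appendix D proves Lemmas 2 and 3 and Theorem 2.
- Appendix E proves Theorem 3.

## B Notation and Standard Facts

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**(F1)** An integer-valued variable with variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. This follows by adding an independent uniform variable on $[0,1]$ and comparing with a Gaussian.

**(F2)** (Erdős, 1945.) Let $w_1,\dots,w_d$ be nonzero reals and let $b_i$ be independent fair bits. Every atom of $\sum_ib_iw_i$ has mass at most $2^{-d}\binom d{\lfloor d/2\rfloor}\le(d+1)^{-1/2}$. For $d\ge1$, this mass is also at most $1/2$.

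**(F3)** (Efron–Stein; Boucheron et al., 2013, Theorem 3.1.) If $\Gamma$ is a function of independent variables and $\Gamma_i$ is a function of all but the $i$-th, then $\operatorname{Var}\Gamma\le\sum_i\mathbb E(\Gamma-\Gamma_i)^2$.

**(F4)** For $a>0$ and $v\in\mathbb R$, comparison with an integral gives $\sum_{z\in\mathbb Z}e^{-(z-v)^2/a}\le1+\sqrt{\pi a}$.

## C Proofs of the Lower Bounds

**Proof of Lemma 1.** Let $\mu_i^t=\mathbb P(X_i=1\mid\mathcal F_t)$. The Kullback–Leibler divergence between distributions $p$ and $q$ is at least $\sum(\sqrt p-\sqrt q)^2$. Hence
$$I(X_i;Y_t\mid\mathcal F_{t-1})=\mathbb E\,\mathrm{kl}(\mu_i^t,\mu_i^{t-1})\ge\mathbb E\Big(\sqrt{\mu_i^t}-\sqrt{\mu_i^{t-1}}\Big)^2 .$$
Since $Q_t$ is $\mathcal F_{t-1}$-measurable, $\hat Z_t=\sum_{i\in Q_t}\mu_i^t$ and $\lambda_t=\sum_{i\in Q_t}\mu_i^{t-1}$. The reverse triangle inequality for the Euclidean norm gives
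$$\big(\hat Z_t^{1/2}-\lambda_t^{1/2}\big)^2\le\sum_{i\in Q_t}\Big(\sqrt{\mu_i^t}-\sqrt{\mu_i^{t-1}}\Big)^2 .$$
Extend the sum to all $i$, take expectations and sum over $t$. By the chain rule, coin $i$ contributes at most $H(X_i)$. ∎

**Proof of Theorem 1.** Consider first an arbitrary prior on $\mathcal M$. For coin weighing, $G\le n=B$. For the sparse problem, concavity of the binary entropy gives $G\le k\log(en/k)\le3B$.

With exact outcomes, $\hat Z_t=Y_t$, and both $Y_t$ and $\lambda_t$ lie in $[0,k]$. Therefore $\operatorname{Var}(Y_t\mid\mathcal F_{t-1})\le4ke_t$. The chain rule and (F1) give
$$I(X;\mathcal F_\tau)\le\mathbb E\sum_{t\le\tau}\tfrac12\log\big(2\pi e(4ke_t+\tfrac1{12})\big).$$
Suppose $T=\mathbb E\tau<\infty$. The measure $\mathbb E\sum_{t\le\tau}$ has total mass $T$, so Jensen's inequality and Lemma 1 yield
$$I(X;\mathcal F_\tau)\le\psi(T):=\frac T2\log\Big(2\pi e\Big(\frac{12kB}{T}+\frac1{12}\Big)\Big).\tag{2}$$
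The function $\psi$, with $\psi(0)=0$, is increasing because $2\pi e>12$. Since $B/T_-=R(k)+7\le8\log k$,
$$\psi(T_-)\le\frac{T_-}2\log(2\pi e\cdot97\,k\log k)\le T_-(R(k)+6)=B-T_- .$$

For a zero-error strategy and the uniform prior, the left side of (2) equals $B$. Hence $T\ge T_-$.

Now take a strategy with at most $T_-$ tests and fix its seed. Let $\mathcal A$ be the set of vectors on which it is correct, and assume that $\mathcal A$ is nonempty. Applying (2) to the uniform prior on $\mathcal A$ gives $\log|\mathcal A|\le B-T_-$. Averaging over the seed proves the second claim. ∎

**Proof of (1).** Under the uniform prior, each fixed test has variance at most $k/4$. Put $a=k/(2(1-\delta))$. By Markov's inequality, the outcome vector satisfies $\|Y-\mathbb EY\|^2\le aT$ except with probability $(1-\delta)/2$. By (F4), this ball contains at most $e^T(1+\sqrt{\pi a})^T$ integer points. Each outcome is decoded correctly for at most one $x$. Therefore $(1-\delta)/2\le2^{-B}e^T(1+\sqrt{\pi a})^T$, which gives (1). ∎

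## D Proof for the Sample Complexity

### D.1 Answering requests

**Proof of Lemma 2.** Put $\Delta=2^{2J/3}$ and $D=\lceil2^J/J^6\rceil$. Let $p$ be the law of $F$. The decoder considers only the candidates in
$$\mathcal L=\{F':-\log p(F')\le H(F)+\Delta\},\qquad|\mathcal L|\le2^{H(F)+\Delta}.$$
The variable $-\log p(F)$ is a sum of at most $N$ independent terms in $[0,J]$. Hoeffding's inequality gives $\mathbb P(F\notin\mathcal L)\le\exp(-2^{J/3}/J^3)$.

A *random test* picks a uniform question in each cell and includes it with probability $1/2$, with all choices independent. Its outcome is $\langle A_r,F\rangle$ for a known random binary row $A_r$. Condition on $X$.

*Near candidates.* In both parts of the lemma we make $t'$ random tests. Each distinguishes a fixed $F'\ne F$ from $F$ with probability at least $1/(2J)$. At most $(N2^J)^D\le2^{3JD}$ candidates differ from $F$ in fewer than $D$ cells. All the incorrect ones are eliminated, except with probability
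$$2^{3JD}e^{-t'/(2J)}\le\exp(-c2^J/J^4).$$

*Far candidates.* Suppose $F'$ differs from $F$ in at least $D$ cells. In a random test, let $K$ count the picked questions on which they differ. Then $K$ stochastically dominates $\mathrm{Bin}(D,1/J)$, so $\mathbb E[1/(K+1)]\le J/D$. By (F2) and Jensen's inequality, for every $v$,
$$\mathbb P(\langle A_r,F-F'\rangle=v)\le\sqrt{J/D}\le J^{7/2}2^{-J/2}.\tag{3}$$

*Part (a).* Make $\lceil2(H(F)+2\Delta)/(J-7\log J)\rceil$ further random tests. By (3), some far candidate survives with probability at most $2^{-\Delta}$. The total number of tests is within the stated bound.

*Part (b).* Index the rows and columns of a $t\times t$ matrix $M$ by $\mathbb F_2^j\setminus\{0\}$, and let $M_{ra}=\langle r,a\rangle\bmod2$. Over the reals,
$$M^\top M=\tfrac{t+1}4(I+\mathbf 1\mathbf 1^\top)\succeq\tfrac t4I.$$
Make $t$ further random tests, adding to test $r$ every set $V_a$ with $M_{ra}=1$. The outcomes are $y=AF+Mz$, where $z_a=X(V_a)$.

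Keep a candidate $F'$ only if $y-AF'\in M\{0,\dots,J\}^t$. Since $M$ is invertible, finding $F$ also gives $z$. There are two kinds of far candidates to eliminate.

First, suppose $F'$ differs from $F$ in at least $t$ singleton cells. Condition on all of $A$ except the columns of $t$ such cells. The coordinates of $A(F-F')$ are then independent translates of $\mathrm{Bin}(t,1/2)$. We have
$$\mathbb P(\mathrm{Bin}(t,\tfrac12)=i)\le6t^{-1/2}e^{-(i-t/2)^2/(2t)}.$$
To see this, split the binomial into two halves. One half must deviate from its mean by at least $|i-t/2|/2$. Apply Hoeffding's inequality to that half and (F2) to the other.

Write the conditional mean of $A(F-F')$ as $Mw_0$, with $w_0\in\mathbb R^t$. By (F4),
$$\mathbb P\big(A(F-F')\in M\mathbb Z^t\big)\le\Big(\frac6{\sqrt t}\Big)^t\sum_{w\in\mathbb Z^t}e^{-\|w-w_0\|^2/8}\le\Big(\frac{64}{\sqrt t}\Big)^t .$$
Since $H(F)\le t(\frac12\log t-7)$, a union bound over $\mathcal L$ gives at most $2^{\Delta-t}$.

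Second, suppose $F'$ is far but differs from $F$ in fewer than $t$ singleton cells. There are at most $(eN/t)^t2^{tJ/4}$ such candidates, and $(J+1)^t$ possible vectors $z'$. By (3), one of them survives with probability at most
$$\big(8eJ^2(J+1)J^{7/2}2^{-J/4}\big)^t.$$

In each part, the failure probabilities sum to less than $2^{-J}$ for large $J$. ∎

### D.2 Creating correlations

**Proof of Lemma 3.** Let $\ell=\lfloor L/(2\log(L+1))\rfloor$. Draw independent uniform patterns $q_1,\dots,q_\ell\in\{0,1\}^L$, and mark each coin independently with probability $\rho$. Observe the marked coins and the Hamming distances $d_H(X,q_i)$. Let $\Gamma$ be the logarithm of the resulting list size.

*Separation.* If $x-x'=w$, then $d_H(x,q)-d_H(x',q)=\sum_iw_i(1-2q_i)$. Apply (F2) to all nonzero $w\in\{-1,0,1\}^L$ with support size at most $L/100$, treating sizes below and above $\sqrt L$ separately. Property 2 fails with probability at most
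$$(2L+1)^{\sqrt L}2^{-\ell}+2^{(h(0.01)+0.01)L}L^{-\ell/4}.$$
Here $h$ is the binary entropy. Since $h(0.01)+0.01<1/8$, this probability is $o(1)$.

*List size.* The mean $\mathbb E\Gamma$ is the entropy of $X$ given the design and the observations. It is continuous in $\rho$, at least $L/2$ at $\rho=0$, and zero at $\rho=1$. Choose $\rho$ so that $\mathbb E\Gamma=L^{2/3}$.

Translating all configurations and patterns by $x$ modulo two shows that the law of $\Gamma$ given $X=x$ does not depend on $x$. Thus $\operatorname{Var}\Gamma=\mathbb E\operatorname{Var}(\Gamma\mid X)$.

Apply (F3) conditionally on $X$ to the $\ell$ patterns and the $L$ marks, defining $\Gamma_i$ by deleting the $i$-th observation. The difference $\Gamma_i-\Gamma$ is minus the logarithm of the probability of that observation, given the design and the other observations. An observation takes at most $L+1$ values, so
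$$\mathbb P\big(\Gamma_i-\Gamma>\log(L+1)+v\big)\le2^{-v}\qquad(v\ge0).$$
It follows that $\operatorname{Var}\Gamma=O(L\log^2L)$. Chebyshev's inequality gives $\mathbb P(\Gamma=0)=o(1)$.

By Markov's inequality, property 1 holds for a random design with probability at least $1/2$. With probability $1-o(1)$, the design also satisfies $\mathbb P(\Gamma>0\mid\text{design})\ge1/2$. Fix a design with these two features and property 2.

Translating every pattern by $q_1$ preserves all three, so we may assume $q_1=0$. Since $d_H(x,q)=|q|+x([L])-2x(q)$, the observations are then equivalent to the counts of at most $\ell+L\le2L$ subsets.

*Splitting.* The rule never asks for the same coin twice, so it stops within $L$ steps. In a list of size $K$, property 2 implies that some coin separates at least $K(K-1)/200$ pairs. A split that isolates one element separates only $K-1$ pairs. Thus, when $K>200$, both parts have at least two elements.

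Consequently, every initial list of size at least two leads to a list with size in $[2,200]$. A split of three or more elements has a part of size at least two. Hence at least two elements of this intermediate list lead to a final list of size exactly two. The posterior is uniform on the list, so the overall probability is at least $\frac12\cdot\frac2{200}$. ∎

### D.3 Analysis of Algorithm 1

**Lemma 4.** *Algorithm 1 identifies $n_J=(1+o(1))J2^J$ uniform coins without error. Its expected number of tests is at most $n_J/R(n_J)+O(n_J/\log^2n_J)$.*

**Proof.** The two verification tests certify the output, so there is no error.

*Number of coins.* Let $T_0=\sum_jt_j=(2+o(1))2^J$. Let $r$ be the sum, over all blocks, of the entropy remaining after the questions of Lemma 3. By property 1,
$$r\le\sum_{j<J}400t_{j+1}\sum_{s=s_0}^S2(200\cdot2^s)^{2/3}=O(2^JJ^{2/3}).$$
The blocks contain $\sum_ja_j+r$ coins. Since $\sum_jt_j(J-\log t_j)=O(2^J)$, the definition of $m_j$ gives
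$$n_J=\sum_j(m_j+a_j)+r=T_0J/2+r+O(2^J).\tag{4}$$
In particular $n_J\sim J2^J$, and $n_J\le N$ for large $J$.

*Ideal run.* Consider the run in which an oracle answers every request and every stack count correctly. Each question lies in one block or is a singleton cell, and each stack count determines all its blocks. Given the previous answers, the blocks therefore remain independent and uniform on their lists. Lemma 2 thus applies to every round of this run.

There are $O(J\log J)$ rounds. By property 3 and a Chernoff bound, a level of phase $j$ has too few suitable blocks with probability at most $e^{-t_{j+1}/4}$. The actual run agrees with the ideal one until the first decoding error. Hence it follows the ideal run without aborting, except with probability $O(2^{-J}J\log J)$.

No run uses more than $O(n_JJ\log J)$ tests. The exceptional event therefore adds only a polynomial in $J$ to the expectation.

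*Entropy of the other rounds.* Let $E$ be the expected sum of the entropies of the requests passed to Lemma 2(a) in the ideal run. Such a request lowers the expected sum of the log list sizes by exactly its expected entropy. Unless phase $j<J$ aborts, its blocks retain $gt_{j+1}$ bits at its end. Since $gt_{J_0}=o(2^J)$,
$$0\le E\le r-g\sum_{j>J_0}t_j+O(1)=r-T_0\log J+O(2^J).\tag{5}$$

*Number of tests.* By Lemma 2,
$$\mathbb E\tau\le T_0+\frac{2E}{J-7\log J}+O\Big(\frac{2^J\log J}{J^2}\Big).$$
Multiply by $J/2+\log J$. Using $E\log J/J=o(2^J)$, then (5) and (4),
$$(J/2+\log J)\,\mathbb E\tau\le T_0(J/2+\log J)+E+o(2^J)\le n_J+O(2^J).$$
The claim follows because $R(n_J)=J/2+\log J+o(1)$. ∎

### D.4 Proof of Theorem 2

All the lower bounds follow from Theorem 1, since $T_-\to\infty$.

**From uniform to worst-case inputs.** In the sparse problem, a random permutation makes $x$ uniform. In coin weighing, choose a uniform set $U$, test it, and put $x'=x\oplus\mathbf 1_U$. Then $x'$ is uniform, and
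$$x'(Q)=x(Q\triangle U)+|Q\cap U|-x(U).$$
Each test on $x'$ therefore costs one test on $x$. It suffices to treat uniform inputs.

**Any number of coins.** Let $W(n)$ denote $T^\star$ for $n$ coins. It is nondecreasing and subadditive. Repeatedly remove the largest batch of a size $n_J$ that fits. Stop when fewer than $\sqrt n$ coins remain, and test those individually.

For large $J$ we have $n_{J+1}\le3n_J$. The $i$-th batch size $p_i$ thus satisfies $\sqrt n/3\le p_i\le(2/3)^{i-1}n$. Consequently,
$$\frac1{R(p_i)}\le\frac1{R(n)}+O\Big(\frac{1+\log(n/p_i)}{\log^2n}\Big),\qquad\sum_ip_i\big(1+\log(n/p_i)\big)=O(n).$$
Lemma 4 now gives
$$W(n)\le n/R(n)+O(n/\log^2n).\tag{6}$$

**The sparse problem.** At stage $i=0,\dots,\lceil\log n\rceil-1$, the items are divided into $2^i$ parts of size at most $\lceil n/2^i\rceil$, all with known counts. We bisect each part and find the count of its left half.

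A part with count one acts as a coin, whose value is the count of its left half. These parts cost at most $W(\min(2^i,k))$ expected tests per stage. By (6), their total cost is at most
$$(\log(n/k)+1)W(k)+O(k/\log k).$$

Call a part *crowded* if its count $\nu$ is at least two. Let $\Lambda_i=\sum\log(\nu+1)$, summed over the crowded parts at stage $i$. Test random unions of their left halves.

There are at most $2^{2\Lambda_i}$ differences between possible vectors of left counts. By (F2), a difference with support size at least $\sqrt k$ survives a test with probability at most $k^{-1/4}$. The other nonzero differences number $2^{O(\sqrt k\log k)}$, and each survives with probability at most $1/2$. Hence some design with $O(\Lambda_i/\log k+\sqrt k\log k)$ tests separates all the possibilities. No test is needed if no part is crowded.

For $2^i\le k$, concavity gives $\Lambda_i\le2^i\log(1+k/2^i)$. Also, two distinct uniform items share a part with probability at most $2^{-i}$. Since $\log(\nu+1)\le\nu(\nu-1)$ for $\nu\ge2$, this gives $\mathbb E\Lambda_i\le k^22^{-i}$.

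Thus $\sum_i\mathbb E\Lambda_i=O(k)$, and the expected number of stages with a crowded part is $O(\log k)$. Crowded parts cost $O(k/\log k)$ expected tests in total. Using $k\log(n/k)\le B$, we obtain
$$T^\star\le\frac B{R(k)}+O\Big(\frac B{\log^2k}+\frac k{\log k}\Big).$$
If $k\le n^\theta$, then $B\ge\frac{1-\theta}\theta k\log k$, so the last term is absorbed. Together with (6), this proves the second-order formula for $T^\star$.

**Fixed budget.** Under the uniform prior, these strategies satisfy $\mathbb E\tau\le T_-+O(B/\log^2k)$. Theorem 1, applied to their truncations, gives $\mathbb P(\tau\le T_-)\le2^{-T_-}$. Therefore
$$\mathbb E(\tau-T_-)_+\le\mathbb E\tau-T_-+T_-2^{-T_-}=O(B/\log^2k).$$
By Markov's inequality, stopping after $T_-+O(B/(\delta\log^2k))$ tests gives error probability at most $\delta$.

**The remaining first-order range.** The case $k\le\sqrt n$ is already covered. For $\sqrt n<k\le n/2$, fix $\eta\in(0,1/2)$ and make $T=\lceil2B/((1-2\eta)\log k)\rceil$ uniformly random tests. Split the incorrect vectors according to whether their distance from $x$ is at least $k^{1-\eta}$. By (F2), one of them is consistent with the outcomes with probability at most
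$$2^Bk^{-(1-\eta)T/2}+(n+1)^{k^{1-\eta}}2^{-T}=o(1).$$
Repeating until the consistent vector is unique gives a zero-error strategy. Letting $\eta\to0$ completes the proof. ∎

## E Proof for Noisy Tests

**Lower bound in Theorem 3.** We first show that, in both models and for every history,
$$I(X;Y_t)\le\tfrac12\log\big(Ck^{1-\gamma}(1+e_t)\big).\tag{7}$$
In (7) and its proof, all quantities are conditional on $\mathcal F_{t-1}$, and we drop the index $t$ from $Y,Z,\hat Z,\lambda$.

*Gaussian noise.* The posterior mean minimizes squared error, so $\mathbb E(Z-\hat Z)^2\le\mathbb E(Z-Y)^2=k^\gamma$. Hence $\operatorname{Var}Z\le k^\gamma+4ke_t$. The Gaussian channel bound $I(Z;Y)\le\frac12\log(1+k^{-\gamma}\operatorname{Var}Z)$ gives (7).

*Dilution.* For large $k$ we have $u\le1/2$. The largest atom of $\mathrm{Bin}(z,u)$ is then at most $C/\sqrt{1+uz}$. Since $Y\le Z$,
$$H(Y\mid Z)\ge\tfrac12\log u+\tfrac12\mathbb E\log(1+Y)-C.$$
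Put $V=\lfloor\sqrt Y\rfloor$. Given $V$, there are at most $2V+1$ values of $Y$, so
$$H(Y)\le H(V)+\tfrac12\mathbb E\log(1+Y)+C.$$
By (F1), it remains to show that $\operatorname{Var}\sqrt Y\le2e_t+2$.

Let $Y'=Y/(1-u)$. The map $z\mapsto(\sqrt{Y'}-\sqrt z)^2$ is convex, so
$$\mathbb E\big(\sqrt{Y'}-\hat Z^{1/2}\big)^2\le\mathbb E\big(\sqrt{Y'}-\sqrt Z\big)^2\le\mathbb E\Big[\frac{(Y'-Z)^2}Z\mathbf 1_{Z>0}\Big]\le\frac u{1-u}\le1.$$
Thus $\operatorname{Var}\sqrt Y\le\mathbb E(\sqrt{Y'}-\sqrt\lambda)^2\le2e_t+2$, which proves (7).

Pad the strategy to $T=\lfloor(1-\varepsilon)T_\gamma\rfloor$ tests. By (7), Jensen's inequality and Lemma 1,
$$I(X;\mathcal F_T)\le\frac T2\log\big(Ck^{1-\gamma}(1+3B/T)\big)=(1-\varepsilon+o(1))B.$$
Fano's inequality gives the stated error probability.

**Upper bound in Theorem 3.** Use $T=\lfloor(1+\varepsilon)T_\gamma\rfloor=\Theta(k)$ uniformly random tests. Let $Y'=Y$ under Gaussian noise and $Y'=Y/(1-u)$ under dilution. Set $\sigma=2k^{\gamma/2}$. In both models,
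$$\mathbb E\big[e^{s(Y'-Z)}\mid Z\big]\le e^{\sigma^2s^2}\qquad(|s|\le1/\sigma).$$
For dilution, this follows from the binomial moment generating function and the bound $e^a-1-a\le a^2$ for $|a|\le1$.

For two vectors $x,x'\in\mathcal M$, let $w_t=x(Q_t)-x'(Q_t)$, and let $\bar w_t$ be its projection onto $[-\sigma,\sigma]$. Say that $x$ *beats* $x'$ if
$$\sum_t\bar w_t\Big(Y'_t-\frac{x(Q_t)+x'(Q_t)}2\Big)>0.$$
The decoder returns a vector that beats all others. There is at most one such vector.

Suppose $x$ is the truth and $x'$ is at distance $d$ from it. A Chernoff bound with parameter $1/(4\sigma^2)$ shows that $x$ fails to beat $x'$ with probability at most $\kappa_d^T$, where
$$\kappa_d=\mathbb E\exp\big(-\bar w_1w_1/(16\sigma^2)\big),\qquad w_1\sim\mathrm{Bin}(d,\tfrac12)-d/2 .$$
By (F2), $\kappa_d\le C\sigma/\sqrt d$. The Paley–Zygmund inequality gives $\mathbb P(|w_1|\ge\sqrt d/4)\ge c$, so we also have $\kappa_d\le\exp(-c\min(1,d/\sigma^2))$.

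Choose $\eta>0$ with $(1+\varepsilon)(1-\gamma-\eta)>1-\gamma$. The error probability is at most
$$2^B\big(Ck^{-(1-\gamma-\eta)/2}\big)^T+\sum_{1\le d<k^{1-\eta}}n^d\exp\big(-cTd/k^{1-\eta}\big).$$
The first term vanishes by the choice of $\eta$. The second vanishes because $T/k^{1-\eta}=\Theta(k^\eta)$ grows faster than $\log n$. ∎
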